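# The Radius of a Gaussian Embedding: Where Optimal JEPAs Keep Your Data Density

Claude

*Autonomous unpublished manuscript*

## Abstract

JEPA-SCORE reads the data density from the volume distortion of an encoder with Gaussian outputs. It discards the norm of the embedding, on the grounds that Gaussians concentrate on a sphere. We ask what an optimal Joint Embedding Predictive Architecture (JEPA) stores in that norm. Our setting is data on a $d$-dimensional manifold, small Gaussian augmentations, and exactly Gaussian embeddings of dimension $K\ge 3d+2$, with no invertibility assumption. We prove three results for densities whose logarithm ranges over at most $K$ nats:

1. Volume and radius together give the normalized log-density to within $O(1+\log d)$ nats on average, whatever $K$ and the input dimension. Volume alone errs by order $\sqrt K$.
2. If the log-density is spread over much more than $\sqrt K(1+\log d)$ nats, the radius alone is a calibrated outlier score: its $\chi^2$ tail probability is close to the fraction of data less likely than the sample.
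3. If the spread is much less than $\sqrt K$, volume alone or radius alone can rank the data backwards in a nearly optimal JEPA.

## 1 Introduction

A JEPA maps two views of a sample to nearby points while keeping the embeddings spread out, ideally as a standard Gaussian in $\mathbb R^K$ [1, 2]. Balestriero, Ballas, Rabbat and LeCun [1] argue that such an encoder $f$ has to learn the data density. They propose to extract it with **JEPA-SCORE**, the sum of the log singular values of the Jacobian. Their first step replaces the Gaussian by the uniform law on a sphere. But although $\|f\|/\sqrt K$ concentrates, the Gaussian log-density, $-\|f\|^2/2$ plus a constant, fluctuates by $\sqrt{K/2}$ nats. The encoder is free to choose which samples receive which radius.

> *What does an optimal JEPA store in the radius of its embeddings?*

For an invertible encoder, the change of variables formula says that the volume and radial terms sum to the log-density. It does not say how they share it. JEPAs, moreover, reduce dimension, and Gaussianity then constrains only integrals over level sets. Çelik and Göloğlu [3] make this point, observe reversed JEPA-SCORE rankings in trained models, and prove a slope bound that explains the reversal in one dimension. Global optima have been characterized when the latent law already equals the target law, by Klindt, LeCun and Balestriero [4] for Gaussians and by Nicollier et al. [5] for other geometries. In that setting there is no unknown density to learn.

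> *Can the density be recovered from an optimal encoder that is not invertible?*

We answer both questions with one inequality. **Gaussianity makes the sum of the volume and radial terms an upper bound on the log-density, and invariance makes this bound nearly tight.** The same inequality pushes dense samples toward the origin, where a given probability mass occupies the least volume. To our knowledge, this is the first error bound for the density learned by a dimension-reducing JEPA.

Embedding norms have been linked empirically to confidence and likelihood [6, 7], and a volume-times-prior formula has been derived for VAEs [8]. Our proofs borrow from information theory: folded analog codes [9], high-resolution quantization [10], hypothesis-testing converses [11], and Ordentlich's bound for random lattices [12].

## 2 Volume and Radius: the Two Halves of the Learned Density

Section 2.1 fixes the model. Section 2.2 uses only the anti-collapse term, Section 2.3 adds invariance, and Section 2.4 isolates the radius.

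### 2.1 Preliminaries: JEPA-SCORE at the Scale of the Augmentation

**Data assumption.** As in [1], samples are transformed generators. The generator $\mu$ has a smooth positive density $p$ on a smooth compact $d$-dimensional manifold $M\subset\mathbb R^D$ without boundary, where $d\geq1$. Its views are
$$X=\mu+\varepsilon Z,\qquad X'=\mu+\varepsilon Z',$$
with independent standard Gaussians $Z,Z'$. We write $p_X$ for the law of $X$ and $R=\max\log p-\min\log p$.

Let $\gamma$ denote both $\mathcal N(0,I_K)$ and its density. A *Gaussian embedding* is a Borel map $f:\mathbb R^D\to\mathbb R^K$ with $f(X)\sim\gamma$. Put
$$g(\mu)=\mathbb E[f(X)\mid\mu],\qquad \Sigma(\mu)=\operatorname{Cov}(f(X)\mid\mu).$$
With the identity predictor, the JEPA loss is
$$\mathcal L(f)=\frac1{2K}\mathbb E\|f(X)-f(X')\|^2=\frac1K\mathbb E\operatorname{tr}\Sigma(\mu).$$
Let $\mathcal L^*_\varepsilon$ be its infimum over Gaussian embeddings. A family $(f_\varepsilon)$ of Gaussian embeddings is *$\tau$-optimal* if
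$$\limsup_{\varepsilon\to0}\frac K2\log\frac{\mathcal L(f_\varepsilon)}{\mathcal L^*_\varepsilon}\le\tau .$$
Minimizers are $0$-optimal.

**The score.** Define $\mathrm{VOL}(\mu)=\frac12\log\det\Sigma(\mu)$. For affine $f$ of rank $K$, this equals JEPA-SCORE plus $K\log\varepsilon$. In general it measures volume distortion at the scale that the loss sees. We restore the radius by setting
$$\mathrm{SCORE}(\mu)=\mathrm{VOL}(\mu)+\log\gamma(g(\mu))-d\log\varepsilon-\tfrac K2\log c_- .\tag{1}$$

For the constants, let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$, let $Z_d\sim\mathcal N(0,I_d)$, and let $m=K-d$. Then
$$c_-=\frac1K\Big(\frac{\omega_d}{\omega_K}\Big)^{2/K}\mathbb E\|Z_d\|^{2d/K}.$$
For $m\ge3$ we also define
$$q=\omega_m^{-2/m}\frac{2\pi/m}{\sin(2\pi/m)},\qquad c_+=\Big(\frac qm\Big)^{m/K},\qquad \Delta=\frac K2\log\frac{c_+}{c_-}.$$

### 2.2 Gaussian Embeddings Bound the Density From Above

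The views of a likely generator overlap those of many other generators. A Gaussian embedding cannot fit all of that mass into a small set, so these views must spread out.

**Lemma 1.** *Let $\varepsilon\to0$ along a sequence. Take Gaussian embeddings $f_\varepsilon$ and points $\mu_\varepsilon\in M$ with $\|g(\mu_\varepsilon)\|^2\operatorname{tr}\Sigma(\mu_\varepsilon)\to0$. Then*
$$\liminf\big(\mathrm{SCORE}(\mu_\varepsilon)-\log p(\mu_\varepsilon)\big)\ge0 .$$
(Proof in Appendix A.1.)

This holds sample by sample, with no assumption on the level sets of $f$.

### 2.3 Invariance Makes the Bound Tight

From now on $K\ge3d+2$ and $\delta=\varepsilon^{d/K}$. By Lemma 1, placing $\mu$ near $z$ asymptotically costs at least $c_-\delta^2W(\mu,z)$, where
$$W(\mu,z)=\Big(\frac{p(\mu)}{\gamma(z)}\Big)^{2/K}=2\pi\,p(\mu)^{2/K}e^{\|z\|^2/K}.$$
Let $G\sim\gamma$. By the rearrangement inequality, $\mathbb EW(\mu,G)$ is smallest for the *sorted* coupling, in which $\|G\|$ decreases as $p(\mu)$ increases. Call this minimum $W_{\min}$. In the *reversed* coupling, the two increase together.

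The lower bound is nearly attained by folding the manifold into sheets and stacking the sheets along a good lattice.

**Lemma 2.** *For each of these two couplings, there are Gaussian embeddings $f_\varepsilon$ such that $(p(\mu),\|f_\varepsilon(X)\|)$ converges in law to that coupling and*
$$\limsup_{\varepsilon\to0}\delta^{-2}\mathcal L(f_\varepsilon)\le c_+\,\mathbb EW(\mu,G).$$
*Moreover,*
$$\Delta\le\tfrac12\log(\pi ed)+\tfrac1{3d}+\tfrac4m<\tfrac12\log d+2.5 .$$
(Proof in Appendix A.2.)

In the three theorems below, $C$ denotes a universal constant.

**Theorem 1.** *The optimal loss satisfies*
$$c_-W_{\min}\le\liminf\delta^{-2}\mathcal L^*_\varepsilon\le\limsup\delta^{-2}\mathcal L^*_\varepsilon\le c_+W_{\min}.\tag{2}$$
*For any $\tau$-optimal family, the triples $\big(\mu,\ f_\varepsilon(X),\ \mathrm{SCORE}(\mu)-\log p(\mu)\big)$ are tight as $\varepsilon\to0$. Every limit point in law $(\mu,G,\mathcal E)$ satisfies*
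$$\mathcal E\ge0\ \text{ a.s.},\qquad \mathbb E\big[W(\mu,G)\,e^{2\mathcal E/K}\big]\le e^{2(\Delta+\tau)/K}\,W_{\min}.\tag{3}$$
*Consequently,*
$$\mathbb E|\mathcal E|\le\Delta+\tau+0.7+\frac{R^2}{4K}.$$
*If $R,\tau\le K$, then also $\mathbb E|\mathcal E|\le C(\Delta+\tau)$. All of this remains true with $\mathrm{VOL}$ replaced by $\frac K2\log(\operatorname{tr}\Sigma/K)$.* (Proof in Appendix A.3.)

For example, if $d=50$, $K=1000$ and $R=100$, an optimal JEPA has limiting mean error below $6.3$ nats in every input dimension. The last sentence of the theorem says that the per-sample prediction error can serve as the volume term.

The radius cannot be dropped. After centering, $\mathrm{VOL}$ converges along the same subsequence to
$$T=\log p(\mu)+\tfrac12\|G\|^2+\mathcal E .$$
The middle term has standard deviation $\sqrt{K/2}$, about $22$ nats in this example.

### 2.4 What the Radius Stores

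For a limit point as in Theorem 1, define
$$U=\int_{\{y\,:\,p(y)\le p(\mu)\}}p,\qquad V=\gamma\{z:\|z\|\ge\|G\|\}.$$
Here $U$ is the ideal outlier score, which requires knowing $p$. In contrast, $V$ requires one forward pass and a $\chi^2_K$ table.

**Theorem 2.** *Let $R,\tau\le K$, and suppose that the random variable $\log p(\mu)$ has a density bounded by $1/S$. Every limit point of every $\tau$-optimal family satisfies*
$$\mathbb E(U-V)^2\le C(\Delta+\tau)\frac{\sqrt K}{S}.$$
*Also, $T$ and $p$ order two independent samples differently with probability at most $C(\sqrt K+\Delta+\tau)/S$.* (Proof in Appendix A.4.)

If $\log p(\mu)$ is uniform on an interval of length $K$, the radius of an optimal JEPA thus gives the density rank with mean squared error $O((1+\log d)/\sqrt K)$. The scale $\sqrt K$ is necessary for such a statement about nearly optimal encoders.

**Theorem 3.** *Let $R\le K$, and suppose that the law of $p(\mu)$ has no atoms.*

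1. *There is a $(\Delta+CR/\sqrt K)$-optimal family whose limit points satisfy $V=1-U$.*
2. *There is a $\Delta$-optimal family whose limit points satisfy $V=U$, while $T$ and $p$ order two independent samples in the same way with probability at most $C(R+\Delta)/\sqrt K$.*

(Proof in Appendix A.5.)

Part 2 gives a mechanism for reversed volume rankings that persists under exact Gaussianity. Outliers are sent to the Gaussian tail, where they must be stretched to fill the available room.

**Conclusion.** An optimal Gaussian JEPA determines the data density through its volume and radius together. When the log-density varies widely, each of the two ranks the data by itself. When it varies little, only their sum is guaranteed to be informative.

These are population statements, and we ran no experiments. The limit $\varepsilon\to0$ is taken first and requires $\varepsilon^{d/K}$ to be small, which is demanding when $K\gg d$. We make no claim about the pointwise Jacobian, which small high-frequency ripples can alter. The range $d<K<3d+2$ remains open, as does the ranking by radius for exact minimizers below the $\sqrt K$ scale.

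## References

[1] R. Balestriero, N. Ballas, M. Rabbat, Y. LeCun. Gaussian embeddings: How JEPAs secretly learn your data density. arXiv:2510.05949.

[2] R. Balestriero, Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544.

[3] R. K. Çelik, C. Göloğlu. Beyond full rank: Jacobian volume inversion in Gaussianized JEPAs. arXiv:2612.41268.

[4] D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379.

[5] L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, G. Facciolo. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656.

[6] A. Draganov et al. On the importance of embedding norms in self-supervised learning. ICML, 2025.

[7] R. Betser, M. Y. Levi, G. Gilboa. Whitened CLIP as a likelihood surrogate of images and captions. ICML, 2025.

[8] A. Nakagawa, K. Kato, T. Suzuki. Quantitative understanding of VAE as a non-linearly scaled isometric embedding. ICML, 2021.

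[9] C. E. Shannon. Communication in the presence of noise. Proc. IRE, 1949.

[10] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Trans. Inf. Theory, 1982.

[11] V. Kostina, S. Verdú. Lossy joint source-channel coding in the finite blocklength regime. IEEE Trans. Inf. Theory, 2013.

[12] O. Ordentlich. The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding. Preprint, 2025.

[13] C. L. Siegel. A mean value theorem in geometry of numbers. Ann. of Math., 1945.

[14] J. Chevallier. Uniform decomposition of probability measures: quantization, clustering and rate of convergence. J. Appl. Probab., 2018.

## A Proofs

### A.1 Proof of Lemma 1

**A testing bound.** Write $x=\mu+\varepsilon y$, and split $y=(y^\parallel,y^\perp)$ along $T_\mu M$ and its orthogonal complement. Let $\phi_n$ be the standard Gaussian density on $\mathbb R^n$. Then
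$$\varepsilon^{D-d}p_X(\mu+\varepsilon y)=\varepsilon^{-d}\int_M\phi_D\Big(y-\frac{\mu'-\mu}{\varepsilon}\Big)p(\mu')\,d\mu'\ \longrightarrow\ p(\mu)\,\phi_{D-d}(y^\perp),$$
uniformly in $\mu\in M$ and in bounded $y$. This follows by writing $M$ locally as a graph over $T_\mu M$.

Let $\lambda$ be the measure $\phi_{D-d}(y^\perp)\,dy$. The law of $Z$ has density $\phi_d(y^\parallel)$ with respect to $\lambda$. By the Neyman–Pearson lemma, cylinders $\{\|y^\parallel\|\le r\}$ have the largest probability among sets of a given $\lambda$-measure. Hence
$$\mathbb P(Z\in A)\le\mathbb P\big(\omega_d\|Z_d\|^d\le\lambda(A)\big).$$
Apply this to the part of a set lying in a fixed ball in $y$, and then let the ball grow. Since $\log\|Z_d\|$ has a continuous law, we obtain, uniformly in $\mu$ and in Borel sets $A\subset\mathbb R^D$,
$$\mathbb P(X\in A\mid\mu)\le\mathbb P\Big(\omega_d\|Z_d\|^d\le\frac{p_X(A)}{\varepsilon^dp(\mu)}\Big)+o(1).\tag{4}$$

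**Ellipsoids.** Condition on $\mu=\mu_\varepsilon$. The law of $f(X)$ is then absolutely continuous with respect to $\gamma$, so $\Sigma$ is invertible. Put $\rho=\|\Sigma^{-1/2}(f(X)-g)\|$, so that $\mathbb E[\rho^2\mid\mu]=K$.

On the ellipsoid $\{z:\|\Sigma^{-1/2}(z-g)\|\le r\}$ we have $\gamma(z)\le\gamma(g)e^{r\|g\|\sqrt{\operatorname{tr}\Sigma}}$. Because $f$ is a Gaussian embedding, the preimage $A$ of this ellipsoid satisfies, for fixed $r$,
$$p_X(A)\le(1+o(1))\,\omega_Kr^K\sqrt{\det\Sigma}\ \gamma(g).$$

Suppose that $\sqrt{\det\Sigma}\,\gamma(g)\le\xi\,\varepsilon^dp(\mu)$ along a subsequence, for some $\xi>0$. Then (4) and Fatou's lemma give
$$K=\int_0^\infty2r\,\mathbb P(\rho>r\mid\mu)\,dr\ \ge\ \int_0^\infty2r\,\mathbb P\big(\omega_d\|Z_d\|^d>\xi\omega_Kr^K\big)\,dr=Kc_-\xi^{-2/K}.$$
Thus $\xi\ge c_-^{K/2}$, which is the claim. ∎

### A.2 Proof of Lemma 2

Constants in Steps 1–8 may depend on $M,p,K,D$.

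**Step 1: cells of equal volume.** We show that $[0,1]^m$ has a partition into $n$ cells of volume $1/n$ whose uniform laws have average total variance at most $(q+o(1))n^{-2/m}$.

We use the argument of [12]. Siegel's theorem [13] states that a Haar-random lattice $\Gamma\subset\mathbb R^m$ of covolume one has, on average, $\operatorname{vol}(A)$ nonzero points in a Borel set $A$. The fraction of space within distance $r$ of $\Gamma$ is
$$\int_{\|x\|\le r}\frac{dx}{\#\{v\in\Gamma:\|x+v\|\le r\}}.$$
The denominator has mean $1+\omega_mr^m$. By Jensen's inequality, the expected uncovered fraction is at most $1/(1+\omega_mr^m)$. Some lattice therefore has a Voronoi cell with second moment at most
$$\int_0^\infty\frac{2r\,dr}{1+\omega_mr^m}=q.$$

Scale this lattice to covolume $1/n$ and keep the cells contained in $[0,1]^m$. The remainder has volume $\theta=O(n^{-1/m})$, a multiple of $1/n$. If $\theta>0$, divide it greedily, as in [14]. Choose $J\geq0$ with $2^{Jm}\asymp\theta n$. For $j=J,J-1,\dots,0$, cut as many cells as possible from what remains inside each dyadic cube of side $2^{-j}$.

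After level $j$, the remaining volume is less than $2^{jm}/n$, so nothing remains after level $0$. Since $m>2$, these cells contribute at most
$$C\Big(\theta4^{-J}+\sum_{j<J}4^{-j}\,2^{(j+1)m}/n\Big)\le C\theta^{1-2/m}n^{-2/m}=o(n^{-2/m}).$$

**Step 2: moving the views onto $M$.** Let $\Pi$ be a Borel nearest-point projection onto $M$. Then $\|\Pi(X)-\mu\|\le2\varepsilon\|Z\|$, and $(\Pi(X)-\mu)/\varepsilon$ tends to the tangential part of $Z$.

For small $v$, the map $y\mapsto\Pi(y+v)$ is a diffeomorphism of $M$ within $O(\|v\|)$ of the identity in $C^1$. It therefore changes $p$ by $O(\|v\|)$ in total variation, and this bound is trivial for larger $v$. So the law of $\Pi(X)$ is within $O(\varepsilon)$ of $p$.

By maximal coupling, we can generate from $X$ a point $Y\sim p$ with $\mathbb P(Y\ne\Pi(X))=O(\varepsilon)$. We will generate $F\sim\gamma$ from $Y$. The second view gives $Y'$ and $F'$ in the same way, using independent auxiliary randomness.

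**Step 3: patches and target cubes.** Fix a small $\eta>0$. For sufficiently small $w\le\eta$, there are $\lfloor(1-\eta)/w\rfloor$ disjoint patches $P_j\subset M$ and equally many disjoint cubes $Q_j\subset\mathbb R^K$, all of diameter at most $\eta$, such that:

- A diffeomorphism $\varphi_j$ from $P_j$ onto the unit cube of $\mathbb R^d$ carries $p$ to $w$ times Lebesgue measure, and $\sigma_j:=\sup\|d\varphi_j\|\le(1+\eta)(\sup_{P_j}p/w)^{1/d}$.
- The side $\ell_j$ of $Q_j$ satisfies $(1-\eta)\gamma\le w/\ell_j^K\le\gamma$ on $Q_j$.

For the patches, take a chart around any point and replace its first coordinate by the integral of the density along that coordinate. This carries $p$ to Lebesgue measure. A linear map of determinant one makes the differential conformal at the chosen point, so its norm is at most $(1+\eta)p^{1/d}$ nearby. Exhaust nearly all the mass by finitely many disjoint open subsets of such charts, take grid cubes of volume $w$ inside their images, and rescale each to the unit cube.

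For the targets, exhaust nearly all the Gaussian mass by finitely many cubes on which $\gamma$ is nearly constant. Grid each with side $(w/\min\gamma)^{1/K}$.

Number the patches by increasing value of $p$ at their centers. Number the cubes by decreasing distance from the origin for the sorted coupling, and by increasing distance for the reversed one. The leftovers are
$$M_0=M\setminus\bigcup_jP_j,\qquad \nu=\gamma-\sum_jw\,\mathrm{Unif}(Q_j)\ \ge0 .$$
They have the same mass $\eta_0\le2\eta$.

Let $\Omega_j$ be the event that $Y=\Pi(X)$, $Y'=\Pi(X')$, and both lie in $P_j$. Define $\Omega_0$ likewise with $M_0$. The complement of all these events has probability $O_\eta(\varepsilon)$.

**Step 4: folding a patch.** Since $m>2d$, we can choose
$$\frac1{2K}<\beta<\frac{m-d}{mK},\qquad k=\lceil\varepsilon^{-\beta}\rceil .$$
Choose a multiple $N$ of $k^m$, depending on $j$, such that
$$(\varepsilon\sigma_jN)^2\ \sim\ \frac qmN^{-2d/m}\ \sim\ c_+\delta^2\sigma_j^{2d/K}.\tag{5}$$
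The first relation implies the second. It can be met because it asks for $N\asymp\varepsilon^{-m/K}\gg k^m$.

Split $[0,1]^d$ into $k^{md}$ *blocks* of side $k^{-m}$. Match them with the $k^{md}$ subcubes of side $k^{-d}$ in $[0,1]^m$. Split each block into *tiles* of side $1/N$. Use Step 1 to split the matching subcube into equally many cells, and assign one cell to each tile. The average cell variance is at most $(q+o(1))N^{-2d/m}$.

Let $\mathrm{fold}:[0,1]^d\to[0,1]^d$ apply in each coordinate the continuous zigzag of slope $\pm N$. It is $N$-Lipschitz and maps each tile affinely onto the whole cube. For $Y\in P_j$, draw $\zeta$ uniformly from the cell assigned to the tile containing $\varphi_j(Y)$, and put
$$F=\operatorname{corner}(Q_j)+\ell_j\big(\mathrm{fold}(\varphi_j(Y)),\ \zeta\big).$$
Given $Y\in P_j$, this is exactly uniform on $Q_j$.

There are four contributions to $\ell_j^{-2}\,\mathbb E[\|F-F'\|^2;\Omega_j]$.

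- The first $d$ coordinates contribute at most $(2+o(1))\,wd(\varepsilon\sigma_jN)^2$, by Step 2 and dominated convergence.
- For views in the same tile, the last $m$ coordinates contribute at most $(2+o(1))\,wqN^{-2d/m}$.
- For views in different tiles of one block, they contribute $O_\eta(N\varepsilon\,k^{-2d})=o(\delta^2)$.
- For views in different blocks, they contribute $O_\eta(k^m\varepsilon)=o(\delta^2)$.

For the last two bounds, note that a grid of mesh $s$ separates the views only if $\mu$ lies within $O(\varepsilon(\|Z\|+\|Z'\|))$ of its walls. This has probability $O_\eta(\varepsilon/s)$.

By Step 3, $\ell_j^K\sigma_j^d\le(1+O(\eta))\,p(y)/\gamma(z)$ for $y\in P_j$ and $z\in Q_j$. Using (5), all the patches together contribute at most
$$(1+O(\eta))\,c_+\delta^2\,\mathbb EW(Y,F)+o(\delta^2)\tag{6}$$
to $\frac1{2K}\mathbb E\|F-F'\|^2$.

**Step 5: the leftovers.** Shift the dyadic grid of $\mathbb R^D$ by a uniform vector in $[0,1]^D$, the same for both views. Order points lexicographically by the nested dyadic cubes of side at most one that contain them. Let $t(y)$ be the $p$-mass of the points of $M_0$ that precede $y$. Then $t$ carries $p|_{M_0}$ to Lebesgue measure on $[0,\eta_0]$.

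On a cube of side $s$, the function $t$ varies by at most $Cs^d$. The shifted grid of side $s$ separates $\Pi(X)$ from $\Pi(X')$ with probability at most $C\varepsilon/s$. Hence
$$\mathbb P\big(\Omega_0,\ |t(Y)-t(Y')|>u\big)\le C\varepsilon u^{-1/d}\qquad(u>0),$$
with $C$ independent of $\eta$.

Allot to each unit grid cube $B\subset\mathbb R^K$ a subinterval of $[0,\eta_0]$ of length $\nu(B)$. Subdivide it recursively according to the $\nu$-masses of the dyadic subcubes. The nested cubes define a map $H$ that carries Lebesgue measure to $\nu$. For $Y\in M_0$, set $F=H(t(Y))$. Together with Step 4, this gives $F\sim\gamma$ exactly, for every shift.

Suppose that $\Omega_0$ holds, that $F\in B$, and that $F,F'$ lie in different dyadic cubes of side $r\le1$. Then either $|t(Y)-t(Y')|>u$, or $t(Y)$ is within $u$ of an endpoint of its own interval, which is one of $r^{-K}$ intervals. Choosing $u=(\varepsilon r^K)^{d/(d+1)}$ bounds the probability by
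$$\min\big\{\nu(B),\ 2ur^{-K}+C\varepsilon u^{-1/d}\big\}\le\min\big\{\nu(B),\ C(\delta/r)^\alpha\big\},\qquad \alpha=\frac K{d+1}>2 .$$
Multiplying by $r^2$ and summing over dyadic $r$ gives at most $C\delta^2\nu(B)^{1-2/\alpha}$. For pairs in different unit cubes, use the case $r=1$, the bound $\|F-F'\|^2\le2\|F\|^2+2\|F'\|^2$, and symmetry. Altogether,
$$\mathbb E[\|F-F'\|^2;\Omega_0]\le C\delta^2\sum_B\Big(1+\sup_{z\in B}\|z\|^2\Big)\nu(B)^{1-2/\alpha}.\tag{7}$$
Since $\nu(B)\le\min\{2\eta,\gamma(B)\}$, the sum tends to zero with $\eta$, by dominated convergence. Fix a shift for which (7) holds.

**Step 6: collecting the costs.** The remaining event has probability $O_\eta(\varepsilon)$. As $F$ and $F'$ are Gaussian, Hölder's inequality bounds its cost by $O_\eta(\varepsilon^{2/3})=o(\delta^2)$.

Now let $\eta\to0$ sufficiently slowly as $\varepsilon\to0$. The pair $(p(Y),\|F\|)$ has fixed marginals. Outside probability $2\eta$, it lies within $O(\eta)$ of a monotone chain of points. It therefore converges to the prescribed monotone coupling. The variables $W(Y,F)$ are uniformly integrable, because $p$ is bounded, $F\sim\gamma$ and $K>2$. Thus (6) and (7) yield
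$$\limsup\frac{\mathbb E\|F-F'\|^2}{2K\delta^2}\le c_+\mathbb EW(\mu,G).$$

**Step 7: a derandomization fact.** Let $F\sim\gamma$ be jointly distributed with $X$, let $h\in L^2(p_X;\mathbb R^K)$, and let $\kappa>0$. Then some Gaussian embedding $f$ satisfies
$$\mathbb E\langle f(X),h(X)\rangle\ge\mathbb E\langle F,h(X)\rangle-\kappa .\tag{8}$$
Indeed, partition $\mathbb R^D$ into countably many Borel sets on which $h$ varies by at most $\kappa/(2\sqrt K)$. On each set of positive mass, the conditional law of $X$ has no atoms. A Borel map therefore carries it to the conditional law of $F$. These maps together form $f$.

**Step 8: the deterministic encoder.** Put $\bar g(\mu)=\mathbb E[F\mid\mu]$ and $h(X)=\mathbb E[\bar g(\mu)\mid X]$, and apply (8) with $\kappa=\delta^3$. Since $F$ is independent of $\mu$ given $X$,
$$K\mathcal L(f)\le\mathbb E\|f(X)-\bar g(\mu)\|^2\le\mathbb E\|F-\bar g(\mu)\|^2+2\kappa=\tfrac12\mathbb E\|F-F'\|^2+2\kappa .$$
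This proves the loss bound. It also shows that $f(X)-F\to0$ in $L^2$. Since $Y-\mu\to0$ in probability, the limiting coupling is unchanged.

**Step 9: the size of $\Delta$.** Stirling's formula gives $\omega_n=(2\pi e/n)^{n/2}(\pi n)^{-1/2}e^{-r_n}$ with $0<r_n<1/(6n)$. We have $m\ge4$, and $\log(y/\sin y)\le0.19y^2$ on $(0,\pi/2]$. Hence
$$\tfrac K2\log c_+\le-\tfrac m2\log(2\pi e)+\tfrac12\log(\pi m)+\tfrac4m .$$
Jensen's inequality and the digamma bound $\psi(x)\ge\log x-\frac1{2x}-\frac1{12x^2}$ give
$$\tfrac K2\log\mathbb E\|Z_d\|^{2d/K}\ge\tfrac d2\,\mathbb E\log\|Z_d\|^2\ge\tfrac d2\log d-\tfrac12-\tfrac1{6d}.$$
Therefore
$$\tfrac K2\log c_-\ge-\tfrac m2\log(2\pi e)+\tfrac12\log\tfrac Kd-\tfrac12-\tfrac1{3d}.$$
Subtract, and use $m<K$. ∎

### A.3 Proof of Theorem 1

Lemma 2 gives the upper bound in (2). A $\tau$-optimal family thus has $\mathcal L=O(\delta^2)$. It follows that $f_\varepsilon(X)-g(\mu)\to0$ in $L^2$, and that $\|g\|^2\operatorname{tr}\Sigma\to0$ in probability.

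Write $\mathcal E_\varepsilon=\mathrm{SCORE}-\log p$. Since Lemma 1 applies to arbitrary sequences of points, the negative part of $\mathcal E_\varepsilon$ tends to zero in probability. The AM–GM inequality and (1) give
$$\frac{\operatorname{tr}\Sigma}K\ge(\det\Sigma)^{1/K}=c_-\delta^2\,W(\mu,g(\mu))\,e^{2\mathcal E_\varepsilon/K}.\tag{9}$$
As $W$ is bounded below by a positive constant, $\mathcal E_\varepsilon$ is also bounded above in probability. This proves tightness and $\mathcal E\ge0$.

Along a convergent subsequence, Fatou's lemma applied to (9) yields
$$c_-W_{\min}\le c_-\,\mathbb E\big[We^{2\mathcal E/K}\big]\le\liminf\delta^{-2}\mathcal L(f_\varepsilon)\le e^{2\tau/K}c_+W_{\min}.$$
This proves (3). Applied to a $0$-optimal family, it also proves the lower bound in (2).

Write $W=2\pi AB$, with $A=p(\mu)^{2/K}$ and $B=e^{\|G\|^2/K}$. The independent coupling shows that $W_{\min}\le2\pi\,\mathbb EA\,\mathbb EB$. Jensen's inequality in (3) then gives
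$$\mathbb E\mathcal E\le\Delta+\tau+\tfrac K2(\log\mathbb EA-\mathbb E\log A)+\tfrac K2(\log\mathbb EB-1).$$
The term in $A$ is at most $R^2/(4K)$, by Hoeffding's lemma. Since $\mathbb EB=(1-2/K)^{-K/2}$, the term in $B$ decreases with $K$, and it is below $0.7$ at $K=5$.

Now let $R,\tau\le K$. Then $W_{\min}\le C\min A$ and $\Delta+\tau\le2K$, so (3) implies
$$(\mathbb EW-W_{\min})+\tfrac2K\mathbb E[W\mathcal E]\le C\,\frac{\Delta+\tau}K\,\min A .\tag{10}$$
Both terms on the left are nonnegative, and $W\ge2\pi\min A$. Hence $\mathbb E\mathcal E\le C(\Delta+\tau)$.

The trace version of the score is at least as large as the determinant version, and it turns (9) into an equality. The same proof therefore applies to it. ∎

### A.4 Proof of Theorem 2

Both $U$ and $V$ are uniform on $[0,1]$. Write $A=a(U)$ and $B=b(V)$, with $a$ increasing and $b$ decreasing. Hoeffding's covariance identity gives
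$$\frac{\mathbb EW-W_{\min}}{2\pi}=\iint\big[\min(u,v)-\mathbb P(U\le u,V\le v)\big]\,da(u)\,d(-b)(v).$$
The bracket is nonnegative, and its Lebesgue integral is $\frac12\mathbb E(U-V)^2$.

The quantile function of $\log p(\mu)$ grows at rate at least $S$, so $da\ge(2S/K)(\min A)\,du$. The $\chi^2_K$ density is at most $C/\sqrt K$ and $b\ge1$, so $d(-b)\ge dv/(C\sqrt K)$. Thus
$$\mathbb EW-W_{\min}\ge\frac{S\min A}{CK^{3/2}}\ \mathbb E(U-V)^2 .$$
Comparing with (10) proves the first claim.

Up to a constant, $T=\log p(\mu)+\xi$ with $\xi=\frac12(\|G\|^2-K)+\mathcal E$. By Theorem 1, $\mathbb E|\xi|\le\sqrt{K/2}+C(\Delta+\tau)$. Two independent samples can be misordered only if
$$|\log p(\mu_1)-\log p(\mu_2)|\le2\max(|\xi_1|,|\xi_2|).$$
A union bound, conditioning on each sample in turn, bounds this probability by $8\,\mathbb E|\xi|/S$. ∎

### A.5 Proof of Theorem 3

For part 1, take the reversed family of Lemma 2, and let $W_{\rm rev}$ be its value of $\mathbb EW$. In the notation of A.4,
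$$\frac{W_{\rm rev}-W_{\min}}{2\pi}=\mathbb E\big[(a(U)-\min A)(b(1-U)-b(U))\big]\le2(\max A-\min A)\sqrt{\operatorname{Var}B}.$$
Here $\max A-\min A\le C(R/K)\min A$. Since $K\ge5$,
$$\operatorname{Var}B=(1-4/K)^{-K/2}-(1-2/K)^{-K}\le C/K .$$
As $W_{\min}\ge2\pi\min A$, we obtain $W_{\rm rev}/W_{\min}\le1+CRK^{-3/2}$. By Lemma 2 and (2), the family is $(\Delta+CR/\sqrt K)$-optimal.

For part 2, take the sorted family, which is $\Delta$-optimal by Lemma 2 and (2). If $p(\mu_1)>p(\mu_2)$ and $T_1\ge T_2$, then
$$0\le\tfrac12\big(\|G_2\|^2-\|G_1\|^2\big)\le R+\mathcal E_1 .$$
Condition on the first sample and use the bound on the $\chi^2_K$ density. This event has probability at most $C(R+\mathbb E\mathcal E)/\sqrt K$. Theorem 1 and symmetry complete the proof. ∎

## B Implementation Details

Up to an additive constant, the trace version of (1) needs only forward passes.

```python
# model is normalized so that its outputs follow N(0, I_K)
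z = model(x + eps * torch.randn(num_views, *x.shape))
volume = 0.5 * z.shape[1] * z.var(0).mean().log()
score = volume - 0.5 * z.mean(0).square().sum()
```

The conclusions about limit points in Theorems 1 and 2 also cover approximately Gaussian encoders, such as smooth approximations of optimal ones. It suffices that they meet the same loss condition and have an output law within $o(\delta)$ of $\gamma$ in the 2-Wasserstein distance.

Indeed, (8) with $h$ equal to such an encoder gives an exact Gaussian embedding at $L^2$ distance $o(\delta)$ from it. This embedding is $\tau$-optimal, since $\mathcal L_\varepsilon^*\asymp\delta^2$. By Lemma 1 and (9), its matrix $\Sigma/\delta^2$ and the inverse of that matrix are bounded in probability. The two scores therefore differ by $o(1)$ in probability.
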